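\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Pc}{\mathcal P_c(\mathbb R^d)}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tan}{Tan}

\begin{document}

\title{Stabilization to every order via localized controls in $C^1$ nonlocal crowd models: a sharp criterion under linear effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonlocal continuity equation with a $C^1$ drift. The controls are Lipschitz vector fields supported in an open set $\omega$ that every reference characteristic crosses. We attach to the reference trajectory a finite-dimensional space $\N$ of adjoint solutions that vanish in $\omega$. If $\N=\{0\}$, every atomless measure that is $\W_\infty$-close to the initial one can be steered arbitrarily close to the reference endpoint, with an effort linear in the perturbation. In particular, small absolutely continuous geodesic perturbations of size $\varepsilon$ are reduced to order $\varepsilon^{1+\kappa}$ for every $\kappa>0$. The condition holds, for any time horizon, for analytic kernel models and for all but a discrete set of coupling strengths. If the initial measure is absolutely continuous and $\partial\omega$ is Lebesgue null, it is also necessary for achieving any $\kappa>0$ with linear effort. A smooth example shows that crossing $\omega$ is not enough by itself, even with unlimited effort, contrary to a theorem of Pogodaev and Rossi.
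\end{abstract}

\section{Introduction}

A large crowd is often described by a probability measure whose particles react to the distribution of all the others. An operator who wants to guide the crowd can usually intervene only in a limited area. This leads to the control system
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla_x\cdot\big((V_t(x,\mu_t)+u_t(x))\mu_t\big)=0,\qquad t\in[0,T],
\end{equation}
on the space $\Pc$ of compactly supported probability measures, with the quadratic Wasserstein distance $\W_2$. An open set $\omega\subset\R^d$ is fixed. A control is \emph{admissible} if $u\in L^\infty([0,T];\mathrm{Lip}(\R^d;\R^d))$ and $\spt(u_t)\subset\omega$ for all $t$. From now on $\mu_t$ denotes the \emph{reference trajectory}, which starts at a given $\varrho_0$ and has $u=0$. The controlled trajectory starting at a perturbed measure $\varrho$ is denoted by $\mu^u_t$. The \emph{effort} of $u$ along this trajectory is
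\[
J(u):=\int_0^T\|u_t\|_{L^2(\mu^u_t)}\,dt .
\]

The question is how much of the initial error can be removed by time $T$. We use the notion introduced by Pogodaev and Rossi~\cite{PRa,PRb}, together with a variant that limits the effort.

\begin{definition}
A set $A\subset\Pc$ is \emph{$\kappa$-stabilized} if there is $C>0$ with the following property: whenever $\varrho\in A$ and $\W_2(\varrho,\varrho_0)<\varepsilon$, some admissible $u$ achieves $\W_2(\mu^u_T,\mu_T)<C\varepsilon^{1+\kappa}$. It is \emph{$\kappa$-stabilized with linear effort} if one can also require $J(u)\le C\varepsilon$.
\end{definition}

Linear effort keeps the whole trajectory within $O(\varepsilon)$ of the reference one, see~\eqref{eq:gronwall}.

Let $\Omega$ be compact and convex, and let $\varrho_0$ belong to the set $\mathcal P_{ac}(\Omega)$ of absolutely continuous probability measures on $\Omega$. Let $\Pi$ be the family of constant speed geodesics $(\varrho_s)_{s\in[0,1]}$ from $\varrho_0$ to points of $\mathcal P_{ac}(\Omega)$. Put
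\[
S^\Pi_r(\varrho_0):=\{\varrho_s:\ (\varrho_s)\in\Pi,\ 0\le s\le r\}.
\]
The main theorem of~\cite{PRb} asserts that this set is $\kappa$-stabilized for \emph{some} $\kappa,r>0$, provided that $V$ is bounded and Lipschitz and that all reference characteristics cross $\omega$. Its proof rests on~\cite{PRa}, which treats perturbations generated by Lipschitz flows.

We show that these hypotheses are not sufficient (Example~\ref{ex:counter}). Particles that have not yet reached $\omega$ can pass their error on to particles that have left $\omega$ for good, and it may be impossible to compensate for this in advance. For $C^1$ drifts we identify the missing condition. When it holds, the final error can be made arbitrarily small, on a much larger set than $S^\Pi_r(\varrho_0)$. Our proofs do not use the stabilization results of~\cite{PRa,PRb}.

For drifts independent of $\mu$, approximate controllability by localized Lipschitz fields was proved by Duprez, Morancey and Rossi~\cite{DMR}. The idea of rearranging the mass quickly inside $\omega$ comes from their work. Among later contributions, Kitsos and Manchester~\cite{KM} stabilize transport equations by a localized feedback that need not preserve mass. Goncharova, Pogodaev and Staritsyn~\cite{GPS} control finitely many observables of a nonlocal continuity equation. Our linear analysis follows the compactness--uniqueness method, which was applied to heat and wave equations with analytic kernels in~\cite{FLZ}. For linear transport equations with integral terms, see~\cite{CHO,Olive}. The use of the analytic Fredholm theorem to obtain generic controllability appears in~\cite{CN}. The lift of measures to random variables is due to Lions, see~\cite[Ch.~5]{CD}.

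\subsection{Assumptions and main result}

The first two assumptions are those of~\cite{PRb}.

\medskip\noindent\textbf{Assumption $(A_1)$.} The field $V\colon[0,T]\times\R^d\times\Pc\to\R^d$ is measurable in $t$, and for some $M>0$
\[
|V_t(x,\mu)|\le M,\qquad |V_t(x,\mu)-V_t(x',\mu')|\le M\big(|x-x'|+\W_2(\mu,\mu')\big).
\]

Let $X_t$ be the flow of $(t,x)\mapsto V_t(x,\mu_t)$ with $X_0=\id$, and let $K:=\spt(\varrho_0)$.

\medskip\noindent\textbf{Assumption $(A_2)$.} Every $a\in K$ satisfies $X_t(a)\in\omega$ for some $t\in(0,T)$.

\medskip
The third assumption says that $V$ is $C^1$ in $(x,\mu)$. We write $[Z]$ for the law of a random vector $Z$.

\medskip\noindent\textbf{Assumption $(A_3)$.} There are matrices $D_xV_t(x,\mu)$ and $D_\mu V_t(x,\mu,y)$ such that
\[
\frac{d}{ds}\Big|_{s=0}V_t(x+sh,[Z+sH])=D_xV_t(x,[Z])\,h+\mathbb E\big[D_\mu V_t(x,[Z],Z)H\big]
\]
for all $x,h\in\R^d$ and all bounded random vectors $Z,H$. These matrices are bounded, measurable in $t$, and uniformly continuous in the other variables, uniformly in $t$. The rows of $D_\mu V_t(x,\mu,\cdot)$ are gradients.

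\medskip
Assumptions $(A_1)$ and $(A_3)$ cover the usual \emph{kernel models}. By this we mean bounded fields
\begin{equation}\label{eq:kernel}
V_t(x,\mu)=F_t\Big(x,\int k_t(x,y)\,d\mu(y)\Big),
\end{equation}
where $F,k$ are measurable in $t$, and the first derivatives of $F_t,k_t$ are bounded and uniformly continuous, uniformly in $t$.

For $a,b\in K$ set $A_t(a):=D_xV_t(X_t(a),\mu_t)$ and $G_t(a,b):=D_\mu V_t(X_t(a),\mu_t,X_t(b))$. Consider the following adjoint equation in $L^2(\varrho_0;\R^d)$:
\begin{equation}\label{eq:adj}
-\dot p_t(a)=A_t(a)^\top p_t(a)+\int G_t(b,a)^\top p_t(b)\,d\varrho_0(b).
\end{equation}
Recall that the tangent space $\Tan_\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$.

\begin{definition}
Let $\M$ be the space of solutions of~\eqref{eq:adj} such that, for every $t\in(0,T)$, $p_t=0$ $\varrho_0$-a.e.\ on $X_t^{-1}(\omega)$. The \emph{obstruction space} is
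\[
\N:=\{p\in\M:\ p_T\circ X_T^{-1}\in\Tan_{\mu_T}\}.
\]
\end{definition}

For a transport plan $\gamma$, let $|\gamma|_q$ be the norm of $(x,y)\mapsto y-x$ in $L^q(\gamma)$. Thus $\W_q(\mu,\nu)$, for $q=2,\infty$, is the minimum of $|\gamma|_q$ over the set $\Gamma(\mu,\nu)$ of plans from $\mu$ to $\nu$.

\begin{theorem}\label{thm:main}
Let $\Omega$ be compact and convex, let $\varrho_0\in\mathcal P_{ac}(\Omega)$, and assume $(A_{1,2,3})$. Consider the following statements.
\begin{enumerate}
\item[(a)] $\N=\{0\}$.
\item[(b)] There are $r_0,C_0>0$ such that, for every atomless $\varrho\in\Pc$, every $\gamma\in\Gamma(\varrho_0,\varrho)$ with $|\gamma|_\infty\le r_0$ and every $\eta>0$, some admissible $u$ satisfies
\[
\W_2(\mu^u_T,\mu_T)<\eta,\qquad J(u)\le C_0|\gamma|_2 .
\]
\item[(c)] There is $r>0$ such that $S^\Pi_r(\varrho_0)$ is $\kappa$-stabilized with linear effort for every $\kappa>0$.
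\item[(d)] There are $\kappa,r>0$ such that $S^\Pi_r(\varrho_0)$ is $\kappa$-stabilized with linear effort.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). If $\partial\omega$ is Lebesgue null, all four statements are equivalent.
\end{theorem}

We derive this from a first order formula for the smallest final error. For $\gamma\in\Gamma(\varrho_0,\varrho)$ put
\[
\Delta(\gamma):=\sup\Big\{\int p_0(x)\cdot(y-x)\,d\gamma(x,y):\ p\in\N,\ \|p_T\|_{L^2(\varrho_0)}\le1\Big\}.
\]

\begin{theorem}\label{thm:formula}
Let $\varrho_0\in\Pc$ be arbitrary and assume $(A_{1,2,3})$. Then $\dim\N<\infty$, and the following hold.
\begin{enumerate}
\item[(1)] There are $r_0,C_0>0$ and a function $\vartheta\ge0$ with $\vartheta(0+)=0$ such that, for every atomless $\varrho\in\Pc$, every $\gamma\in\Gamma(\varrho_0,\varrho)$ with $|\gamma|_\infty\le r_0$ and every $\eta>0$, some admissible $u$ satisfies
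\[
\W_2(\mu^u_T,\mu_T)<\Delta(\gamma)+\vartheta(|\gamma|_\infty)\,|\gamma|_2+\eta,\qquad J(u)\le C_0|\gamma|_2 .
\]
If $\N=\{0\}$, one can take $\vartheta\equiv0$.
\item[(2)] Suppose that $\mu_t(\partial\omega)=0$ for all $t\in[0,T]$. Let $\varrho^i\in\Pc$ and $\gamma^i\in\Gamma(\varrho_0,\varrho^i)$ satisfy $\varepsilon_i:=|\gamma^i|_2\to0$. If admissible controls $u^i$, applied from $\varrho^i$, have $J(u^i)=O(\varepsilon_i)$, then
\[
\W_2(\mu^{u^i}_T,\mu_T)\ge\Delta(\gamma^i)-o(\varepsilon_i).
\]
\end{enumerate}
\end{theorem}

Condition (a) can be verified in broad classes of models, with no restriction on $M$ or $T$.

\begin{proposition}\label{prop:criteria}
Let $\varrho_0\in\Pc$ and assume $(A_{1,2,3})$.
\begin{enumerate}
\item[(i)] If $V$ is a kernel model with $F$ and $k$ real analytic in all variables, including $t$, then $\N=\{0\}$.
\item[(ii)] If $V$ is a kernel model with each $k_t$ real analytic in $(x,y)$, $\varrho_0$ is absolutely continuous, and $\mu_t(\omega)>0$ for a.e.\ $t$, then $\N=\{0\}$.
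\item[(iii)] The fields $V^c_t(x,\mu):=(1-c)V_t(x,\mu_t)+cV_t(x,\mu)$, $c\in\R$, share the reference trajectory $\mu_t$. Their obstruction spaces are trivial for all $c$ outside a subset of $\R\setminus\{0\}$ that has no limit point in $\R$.
\end{enumerate}
\end{proposition}

Under $(A_3)$ and (a), Theorem~\ref{thm:main} strengthens the conclusion of~\cite{PRb} in three ways. An unspecified exponent is replaced by an arbitrarily small final error. Geodesic perturbations are replaced by all atomless measures in a $\W_\infty$-ball. Finally, the effort is bounded independently of the accuracy. Atoms must be excluded~\cite[Ex.~3.6]{PRb}, and exact arrival is in general impossible because Lipschitz flows preserve the topology of the support~\cite{PRa}.

The constants $r_0,C_0$ depend on $V,\varrho_0,\omega,T$, and we give no bound on the Lipschitz constants of the controls. When $\N\ne\{0\}$, we do not decide in general whether controls of larger than linear effort can stabilize. In Example~\ref{ex:counter} they cannot.

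\subsection*{Notation}

\begin{tabular}{ll}
$f_\sharp\mu$ & the image of $\mu$ under $f$\\
$\|Z\|_q$ & the $L^q$ norm of a random vector\\
$\langle\cdot,\cdot\rangle$ & the scalar product of $L^2$\\
$cB$ & the ball concentric with $B$, with $c$ times its radius\\
$C$ & a constant that may change from line to line
\end{tabular}

\section{Wasserstein space and rearrangements of mass}

This section contains two constructions that do not involve the drift. The first permutes the particles of a measure without changing the measure. The second imitates a random jump by a smooth flow.

\subsection{Basic definitions and properties}

Under $(A_1)$, equation~\eqref{eq:ce} has a unique solution for each admissible $u$. This solution is the image of the initial measure under a bi-Lipschitz flow~\cite{PiR}. Hence absolute continuity and the absence of atoms are preserved. Let $Z_t$ and $Y_t$ be random characteristics,
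\[
\dot Z_t=V_t(Z_t,[Z_t])+u_t(Z_t),\qquad \dot Y_t=V_t(Y_t,[Y_t]).
\]
Since $\W_2([Z],[Y])\le\|Z-Y\|_2$, Gr\"onwall's lemma gives
\begin{equation}\label{eq:gronwall}
\|Z_t-Y_t\|_2\le e^{2MT}\big(\|Z_0-Y_0\|_2+J(u)\big).
\end{equation}

We use three standard facts.
\begin{itemize}
\item A plan between compactly supported measures is optimal for $\W_2$ if and only if it is concentrated on the subdifferential of a convex lower semicontinuous function~\cite[Thm.~2.12]{Villani}.
\item If $[Y]=\mu$ and $\theta$ is an independent uniform variable on $[0,1]$, every plan with first marginal $\mu$ is the law of $(Y,g(Y,\theta))$ for a Borel map $g$.
\item If $v\in L^2(\mu;\R^d)$ and $\nabla\cdot(v\mu)=0$, there is a random absolutely continuous curve $(Y_t)_{t\in[0,1]}$ with $\dot Y_t=v(Y_t)$ for a.e.\ $t$ and $[Y_t]=\mu$ for all $t$. This is the superposition principle~\cite[Thm.~8.2.1]{AGS} for a stationary solution.
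\end{itemize}

\subsection{Relabeling of particles}

\begin{lemma}\label{lem:relabel}
Let $\mu\in\Pc$ and let $v\in L^2(\mu;\R^d)$ be orthogonal to $\Tan_\mu$. There are plans $\pi_s\in\Gamma(\mu,\mu)$ such that, as $s\to0+$,
\[
|\pi_s|_\infty\to0,\qquad \int|y-x-sv(x)|^2\,d\pi_s=o(s^2).
\]
\end{lemma}

\begin{proof}
The hypothesis means that $\nabla\cdot(v\mu)=0$. Take the random curve $Y_t$ given by the superposition principle. Almost surely it stays in $\spt(\mu)$. For bounded continuous $g$,
\[
\|v(Y_t)-v(Y_0)\|_2\le2\|v-g\|_{L^2(\mu)}+\|g(Y_t)-g(Y_0)\|_2,
\]
so the left side tends to $0$ with $t$. Hence $(Y_s-Y_0)/s\to v(Y_0)$ in $L^2$. The law $\sigma_s$ of $(Y_0,Y_s)$ therefore satisfies the integral estimate. It remains to remove its long displacements.

Fix $\delta>0$ and call a pair $(x,y)$ long if $|y-x|>\delta$. The $\sigma_s$-mass of the long pairs is
\[
m_s\le\mathbb P\big(|Y_s-Y_0-sv(Y_0)|>\delta/2\big)+\mathbb P\big(s|v(Y_0)|>\delta/2\big)=o(s^2).
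\]
Cover $\spt(\mu)$ by finitely many open balls $D_i$ of radius $\delta$ centered in $\spt(\mu)$. For $\sigma_s$-a.e.\ long pair, $x$ and $y$ are joined by a curve in $\spt(\mu)$. So there is a chain of distinct balls $D_{i_1}\ni x,\dots,D_{i_l}\ni y$ in which consecutive balls meet. Choose the first such chain in a fixed enumeration. Draw $z_j$ from the normalized restriction of $\mu$ to $D_{i_j}$, and replace $(x,y)$ by the $l+1$ pairs
\[
(x,z_1),\ (z_1,z_2),\ \dots,\ (z_l,y),
\]
each carrying the mass of $(x,y)$. Both marginals of the resulting measure $\hat\sigma_s$ equal $\mu+\nu$, where $0\le\nu\le\epsilon\mu$ and $\epsilon:=m_s\sum_i\mu(D_i)^{-1}$. Thus
\[
\pi_s:=\frac{\hat\sigma_s+(\id,\id)_\sharp(\epsilon\mu-\nu)}{1+\epsilon}
\]
belongs to $\Gamma(\mu,\mu)$, and $|\pi_s|_\infty\le4\delta$.

The plan $\pi_s$ is the sum of a measure bounded by $\sigma_s$ and a measure $\sigma'_s$ of mass $O(m_s)$, whose first marginal is at most $\mu$. By absolute continuity of the integral of $|v|^2$,
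\[
\int|y-x-sv(x)|^2\,d\sigma'_s\le O(m_s)+2s^2\int|v(x)|^2\,d\sigma'_s=o(s^2).
\]
We conclude by letting $\delta$ tend to $0$ slowly enough with $s$.
\end{proof}

\subsection{Smooth approximation of jumps}

\begin{lemma}\label{lem:jump}
Let $B$ be an open ball. Let $Y^\pm$ be bounded random vectors such that, almost surely, either $Y^+=Y^-$ or both lie in $\frac12B$. Let $\sigma\in\Pc$ be atomless and put $\delta:=\W_2(\sigma,[Y^-])$. For every $\eta>0$ there is $b\in C_c^\infty([0,1]\times B;\R^d)$ whose flow $\Psi_s$ satisfies
\[
\W_2(\Psi_{1\sharp}\sigma,[Y^+])\le3\delta+\eta,\qquad
\int_0^1\|b_s\circ\Psi_s\|_{L^2(\sigma)}\,ds\le\|Y^+-Y^-\|_2+\delta+\eta .
\]
\end{lemma}

\begin{proof}
Enlarging the probability space, take $Y$ with $[Y]=\sigma$ and $\|Y-Y^-\|_2=\delta$. Let $Y':=Y^+$ on the event $\{Y\in B,\ Y^+\ne Y^-\}$, and $Y':=Y$ elsewhere. On the event $\{Y\notin B,\ Y^+\ne Y^-\}$ we have $|Y^+-Y^-|\le2|Y-Y^-|$. It follows that
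\[
\|Y'-Y^+\|_2\le3\delta,\qquad \|Y'-Y\|_2\le\|Y^+-Y^-\|_2+\delta .
\]
Either $Y'=Y$ or both lie in $B$. So the laws of $Y$ and $Y'$ agree outside $B$, and their restrictions $\alpha,\beta$ to $B$ have equal mass and satisfy $\W_2(\alpha,\beta)\le\|Y'-Y\|_2$. It suffices to move $\alpha$ arbitrarily close to $\beta$ at a cost arbitrarily close to $\W_2(\alpha,\beta)$. We may assume $\alpha\ne0$.

Since $\alpha$ is atomless, the diagonal is $\alpha\otimes\alpha$-null. By Fubini's theorem, the set $\{(x,x'):(x-x')\cdot z=0\}$ is $\alpha\otimes\alpha$-null for a.e.\ $z\in\R^d$. For such $z$, every hyperplane orthogonal to $z$ is $\alpha$-null. We can therefore approximate $\beta$ as closely as we wish by $\beta'=\sum_i m_i\delta_{y_i}$, a finite sum with $m_i>0$ and $y_i\in B$, in which every difference $y_i-y_j$, $i\ne j$, has this property.

An optimal plan from $\alpha$ to $\beta'$ is concentrated on the subdifferential of a convex function $\phi$. Let $c_i:=\phi^*(y_i)$. The plan sends $x$ to $y_i$ only if $i$ maximizes $x\cdot y_i-c_i$. Ties are $\alpha$-null, so the plan is induced by a map $S$. The smooth maps
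\[
S_n(x):=\frac xn+\Big(1-\frac1n\Big)\nabla\Big(\frac1n\log\sum_ie^{n(x\cdot y_i-c_i)}\Big)
\]
converge to $S$ in $L^2(\alpha)$. Fix a large $n$ and put $\Theta_s:=(1-s)\id+sS_n$ for $s\in[0,1]$. Each $\Theta_s$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^d$. It maps every convex set containing all the $y_i$ into itself.

Let $B'\subset B$ be a closed concentric ball containing the $y_i$, and let $\chi\in C_c^\infty(B;[0,1])$ equal $1$ on $B'$. Define
\[
b_s:=\chi\cdot\big((S_n-\id)\circ\Theta_s^{-1}\big).
\]
On $B'$ we have $\Psi_s=\Theta_s$ and $b_s\circ\Psi_s=S_n-\id$. Points outside $B$ do not move. Points of $B\setminus B'$ stay in $B$, with a speed bounded independently of $B'$. Choosing $B'$ with $\alpha(B\setminus B')$ small enough gives both estimates.
\end{proof}

\section{Main result}

We first solve a relaxed problem, in which particles may jump individually at finitely many times while they are in $\omega$. Lemma~\ref{lem:jump} then turns the jumps into admissible controls. Assumptions $(A_{1,2,3})$ are in force throughout.

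We work on the probability space $\Lambda:=K\times[0,1]^2$, whose measure $\mathbb P$ is the product of $\varrho_0$ and the Lebesgue measure. Its points are written $\lambda=(a,\theta,\tau)$, and $L^q$ stands for $L^q(\Lambda;\R^d)$. Functions of $a$, such as $X_t$, are regarded as functions on $\Lambda$. The linearization of the drift is
\[
(L_tH)(\lambda):=A_t(a)H(\lambda)+\int G_t(a,a')H(\lambda')\,d\mathbb P(\lambda').
\]
Let $U(t,s)$ be the propagator of $\dot H=L_tH$, and let $U:=U(T,0)$. The solutions of~\eqref{eq:adj} are $p_t=U(T,t)^*p_T$, with $p_T$ a function of $a$. We denote by $\M_T$ and $\N_T$ the spaces of terminal values of the elements of $\M$ and $\N$.

A \emph{window} is a pair $(t,B)$, where $t\in(0,T)$ and $B$ is an open ball with $4B\subset\omega$. Given windows $(t_j,B_j)$, $j=1,\dots,n$, put
\[
E_j:=\{a\in K:X_{t_j}(a)\in B_j\},\qquad
\mathcal Bw:=\sum_{j=1}^nU(T,t_j)\one_{E_j}w_j,\quad w\in(L^2)^n .
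\]

\begin{lemma}\label{lem:linear}
The space $\M$ has finite dimension, and its elements are bounded. Let $Q$ be the orthogonal projection of $L^2$ onto $\M_T$. There are windows with $t_1<\dots<t_n$ and a linear operator $\mathcal R$, bounded from $L^q$ to $(L^q)^n$ for $q=2$ and $q=\infty$, such that $\mathcal B\mathcal R=I-Q$.
\end{lemma}

\begin{proof}
Consider the operators $D+\mathcal C$, where $D$ is multiplication by a bounded matrix $D(a)$ and $\mathcal C$ is an integral operator with a bounded kernel depending on $(a,a')$. They are bounded on $L^2$ and $L^\infty$, and they form an algebra closed under adjoints. Under composition the multipliers multiply, and the sum of the sup norms of the multiplier and the kernel is submultiplicative. The part $\mathcal C$ is compact on $L^2$, and it maps $L^2$ boundedly into the bounded functions of $a$.

The Picard series shows that $U(t,s)$ belongs to this algebra, with bounds uniform in $s,t$. Its multiplier is the fundamental matrix $R(t,s;a)$ of $\dot h=A_t(a)h$.

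By $(A_2)$ and compactness, there are finitely many windows such that the sets $X_{t_j}^{-1}(\frac12B_j)$ cover $K$. Since $|X_t-X_s|\le M|t-s|$, we can perturb the times so that they are distinct and the $E_j$ still cover $K$. Then
\begin{equation}\label{eq:gram}
\mathcal B\mathcal B^*=D+\mathcal C,\qquad
D(a)=\sum_j\one_{E_j}(a)R(T,t_j;a)R(T,t_j;a)^\top\ge e^{-2MT}I .
\end{equation}
Every $f\in\ker\mathcal B^*$ satisfies $f=-D^{-1}\mathcal Cf$. So $\ker\mathcal B^*$ is a finite-dimensional space of bounded functions of $a$. It contains $\M_T$, because $\mathcal B^*p_T=(\one_{E_j}p_{t_j})_j$. This proves the first assertion.

Suppose that $p_T\in\ker\mathcal B^*\setminus\M_T$. Then, for some window $(t,B)$, the function $p_t$ is not a.e.\ zero on $X_t^{-1}(\frac12B)$. By continuity, $p_{t'}$ is not a.e.\ zero on $X_{t'}^{-1}(B)$ for $t'$ near $t$. Adding a window $(t',B)$ with a new time $t'$ lowers the dimension of $\ker\mathcal B^*$. After finitely many additions, $\ker\mathcal B^*=\M_T$.

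The projection $Q$ has a bounded kernel, so $\mathcal B\mathcal B^*+Q=D+\mathcal C'$ belongs to the algebra. This operator is injective on $L^2$, hence invertible by the Fredholm alternative. If $(D+\mathcal C')g=f$, then $g=D^{-1}(f-\mathcal C'g)$, and so
\[
\|g\|_\infty\le C(\|f\|_\infty+\|g\|_2)\le C\|f\|_\infty .
\]
Take $\mathcal R:=\mathcal B^*(\mathcal B\mathcal B^*+Q)^{-1}$. Since $Q(\mathcal B\mathcal B^*+Q)=Q$, we get $\mathcal B\mathcal R=I-Q$.
\end{proof}

Fix these windows. Let $C_1\ge1$ bound the norms of $U$ and $\mathcal R$ for $q=2,\infty$. For $\xi\in L^\infty$ and $w\in(L^\infty)^n$, the \emph{impulsive process with data $(\xi,w)$} is defined by
\[
Z_0=a+\xi,\qquad \dot Z_t=V_t(Z_t,[Z_t])\ \text{ between the times }t_j,\qquad Z_{t_j}^+=Z_{t_j}^-+\one_{E_j}w_j .
\]

We need a Taylor estimate. Let $\mathfrak m$ be a bounded, concave, nondecreasing modulus of continuity for both derivatives in $(A_3)$. For $Z,\tilde Z\in L^\infty$, put $H:=Z-\tilde Z$ and $h:=|Z-X_t|+|\tilde Z-X_t|$. Integrating $(A_3)$ along the segment from $\tilde Z$ to $Z$ gives, pointwise on $\Lambda$,
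\begin{multline}\label{eq:taylor}
\big|V_t(Z,[Z])-V_t(\tilde Z,[\tilde Z])-L_tH\big|\\
\le\mathfrak m(h+\|h\|_2)\,|H|+\int\mathfrak m\big(h+\|h\|_2+h(\lambda')\big)|H(\lambda')|\,d\mathbb P(\lambda').
\end{multline}

The next lemma says that any small terminal displacement $\zeta$ can be reached up to an element of $\M_T$.

\begin{lemma}\label{lem:nonlinear}
There is $\delta_0>0$ such that, whenever $\delta:=\max\{\|\xi\|_\infty,\|\zeta\|_\infty\}\le\delta_0$, one can choose $f=f(\xi,\zeta)\in L^\infty$ so that the impulsive process with data $(\xi,\mathcal Rf)$ satisfies
\begin{equation}\label{eq:end}
Z_T=X_T+\zeta-Qf .
\end{equation}
The map $\zeta\mapsto f(\xi,\zeta)$ is Lipschitz in the $L^2$ norm. Moreover, uniformly as $\delta\to0$,
\begin{equation}\label{eq:f}
\|f-\zeta+U\xi\|_q\le o(1)\big(\|\xi\|_q+\|\zeta\|_q\big),\qquad q=2,\infty .
\end{equation}
\end{lemma}

\begin{proof}
Define $\mathcal E$ by $Z_T-X_T=U\xi+\mathcal Bw+\mathcal E(\xi,w)$. Then $\mathcal E(0,0)=0$. For two impulsive processes, Gr\"onwall's lemma gives
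\begin{equation}\label{eq:lip}
\sup_t\|Z_t-\tilde Z_t\|_q\le C\|(\xi-\tilde\xi,w-\tilde w)\|_q,\qquad q=2,\infty .
\end{equation}
If both sets of data are $O(\delta)$ in $L^\infty$, then $h\le C\delta$ in~\eqref{eq:taylor}. Duhamel's formula yields
\begin{equation}\label{eq:rem}
\|\mathcal E(\xi,w)-\mathcal E(\tilde\xi,\tilde w)\|_q\le C\mathfrak m(C\delta)\,\|(\xi-\tilde\xi,w-\tilde w)\|_q,\qquad q=2,\infty .
\end{equation}
For small $\delta_0$, the map $f\mapsto\zeta-U\xi-\mathcal E(\xi,\mathcal Rf)$ therefore sends the ball $\{\|f\|_\infty\le4C_1\delta_0\}$ into itself. On this ball it is a $\frac12$-contraction in both norms. It also preserves the ball of radius $4C_1\delta$, so its fixed point $f$ lies in that smaller ball. For this $f$,
\[
Z_T-X_T=U\xi+(I-Q)f+\mathcal E(\xi,\mathcal Rf)=\zeta-Qf .
\]
The contraction property gives $\|f(\xi,\zeta)-f(\xi,\tilde\zeta)\|_2\le2\|\zeta-\tilde\zeta\|_2$ and $\|f\|_q\le C(\|\xi\|_q+\|\zeta\|_q)$. The last bound and~\eqref{eq:rem} imply~\eqref{eq:f}.
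\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}(1)]
Lemma~\ref{lem:linear} shows that $\dim\N<\infty$. Write $\gamma$ as the law of $(a,a+\xi(a,\theta))$. Put $\varepsilon:=|\gamma|_2=\|\xi\|_2$ and $r:=|\gamma|_\infty=\|\xi\|_\infty$. If $\varepsilon=0$, take $u=0$. Otherwise $0<\varepsilon\le r$. Below, $o(1)$ denotes quantities that tend to $0$ with $r$, uniformly in $\gamma$.

Split $Q=Q_0+Q_1$, where $Q_0$ is the orthogonal projection onto $\N_T$. Since $\langle p_T,U\xi\rangle=\langle p_0,\xi\rangle$, we have
\[
\Delta(\gamma)=\|Q_0U\xi\|_2 .
\]

\emph{Step 1: choice of the target.} We look for $\zeta$ such that $[X_T+\zeta]=\mu_T$ and $Q_1f(\xi,\zeta)=0$. If $Q_1=0$, take $\zeta=0$. Otherwise let $g_1,\dots,g_\ell$ be an orthonormal basis of the range of $Q_1$, and let
\[
\mathcal D:=\{v\circ X_T:\ v\in L^2(\mu_T;\R^d),\ v\perp\Tan_{\mu_T}\}.
\]
An element of $\M_T$ is orthogonal to $Q\mathcal D$ exactly when it belongs to $\N_T$. Hence $Q\mathcal D$ is the range of $Q_1$, and there are $v_i\in\mathcal D$ with $Qv_i=g_i$.

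Apply Lemma~\ref{lem:relabel} to $\pm v_i\circ X_T^{-1}$, with $s:=2\ell C_1\varepsilon$. We obtain functions $\zeta_{i,\pm}(a,\theta)$ with
\[
[X_T+\zeta_{i,\pm}]=\mu_T,\qquad\|\zeta_{i,\pm}\|_\infty=o(1),\qquad\|\zeta_{i,\pm}\mp sv_i\|_2=o(1)\varepsilon .
\]
We mix them by means of the remaining variable $\tau$. For $y\in[-1,1]^\ell$ let
\[
\zeta^y:=\sum_{i=1}^\ell\one_{\{i-1\le\ell\tau<i-1+|y_i|\}}\,\zeta_{i,\operatorname{sgn}y_i},
\]
where terms with $y_i=0$ vanish. Conditioning on $\tau$ shows that $[X_T+\zeta^y]=\mu_T$. The map $y\mapsto\zeta^y$ is continuous in $L^2$, and $\|\zeta^y\|_\infty=o(1)$, $\|\zeta^y\|_2\le C\varepsilon$. Elements of $\M_T$ do not depend on $\tau$, so
\[
\Big\|Q\zeta^y-2C_1\varepsilon\sum_iy_ig_i\Big\|_2=o(1)\varepsilon
\]
uniformly in $y$. Together with~\eqref{eq:f} and $\|U\xi\|_2\le C_1\varepsilon$, this shows that all components of the continuous map
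\[
y\mapsto\Big(y_i-\frac{\langle f(\xi,\zeta^y),g_i\rangle}{2C_1\varepsilon}\Big)_{i=1}^\ell
\]
are at most $\frac12+o(1)$ in absolute value. For small $r$, Brouwer's theorem provides a fixed point $y\in[-1,1]^\ell$. Set $\zeta:=\zeta^y$ and $f:=f(\xi,\zeta)$. Then $Q_1f=0$ and $\|Q_0\zeta\|_2=o(1)\varepsilon$.

In either case, let $Z$ be the impulsive process with data $(\xi,w)$, where $w:=\mathcal Rf(\xi,\zeta)$. By~\eqref{eq:end} and~\eqref{eq:f},
\begin{equation}\label{eq:relaxed}
\W_2([Z_T],\mu_T)\le\|Q_0f\|_2\le\Delta(\gamma)+o(1)\varepsilon,\qquad\sum_j\|w_j\|_2\le C\varepsilon .
\end{equation}
If $\N=\{0\}$, then $Q_0=0$ and $[Z_T]=\mu_T$ exactly. By~\eqref{eq:f} and~\eqref{eq:lip}, we also have $\sup_t\|Z_t-X_t\|_\infty=o(1)$. So, if $r\le r_0$ with $r_0$ small, both $Z_{t_j}^\pm$ lie in $2B_j$ whenever $a\in E_j$.

\emph{Step 2: an admissible control.} Fix $0<\eta'\le\varepsilon$ and put $t_{n+1}:=T$. We build $u$ inductively and keep track of
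\[
\delta_j:=\W_2(\mu^u_{t_j},[Z^-_{t_j}]).
\]
Let $u=0$ before $t_1$, so that $\delta_1=0$. Suppose that $u$ is defined before $t_j$. The measure $\sigma:=\mu^u_{t_j}$ is atomless. Apply Lemma~\ref{lem:jump} to $\sigma$, the pair $Z^\pm_{t_j}$, the ball $4B_j$ and the accuracy $\eta'$. With the resulting field $b$ and a small $h>0$, put
\[
u_t:=h^{-1}b_{(t-t_j)/h}\ \text{ on }[t_j,t_j+h],\qquad u_t:=0\ \text{ on }(t_j+h,t_{j+1}).
\]
In the time variable $s=(t-t_j)/h$, the characteristics solve $z'=b_s(z)+hV$, where $|V|\le M$. They converge uniformly to the flow of $b$ as $h\to0$. Also $|Z_{t_j+h}-Z^+_{t_j}|\le Mh$.

Hence, for small $h$, the effort spent on this interval is at most $\|w_j\|_2+\delta_j+2\eta'$. By~\eqref{eq:gronwall} on $[t_j+h,t_{j+1}]$,
\[
\delta_{j+1}\le e^{2MT}(3\delta_j+2\eta').
\]
The resulting control is admissible. It satisfies $\W_2(\mu^u_T,[Z_T])\le C\eta'$ and $J(u)\le\sum_j\|w_j\|_2+C\eta'$, with $C$ depending only on $n,M,T$. Taking $\eta'$ small and using~\eqref{eq:relaxed} completes the proof.
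\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}(2)]
We drop the index $i$, and all limits are taken along the sequence. Represent $\gamma$ by $\xi$ as above. Let $Z_t$ be the controlled characteristic starting at $a+\xi$. Put $H_t:=Z_t-X_t$ and $W:=\W_2(\mu^u_T,\mu_T)$. By~\eqref{eq:gronwall}, both $\sup_t\|H_t\|_2$ and $W$ are $O(\varepsilon)$.

Write $\dot H_t=L_tH_t+u_t(Z_t)+\mathsf r_t$. Apply~\eqref{eq:taylor} with $\tilde Z=X_t$, followed by the Cauchy--Schwarz and Jensen inequalities. This gives, uniformly in $t$,
\[
\|\mathsf r_t\|_1\le2\big(\|\mathfrak m\|_\infty\,\mathfrak m(3\|H_t\|_2)\big)^{1/2}\|H_t\|_2=o(\varepsilon).
\]
Fix $p\in\N$ with $\|p_T\|_2\le1$. Since $p$ is bounded and solves~\eqref{eq:adj},
\begin{equation}\label{eq:dual}
\langle p_T,H_T\rangle=\langle p_0,\xi\rangle+\int_0^T\langle p_t,u_t(Z_t)\rangle\,dt+o(\varepsilon).
\end{equation}

The product $p_t\cdot u_t(Z_t)$ vanishes a.e.\ outside the event $\mathcal O_t:=\{Z_t\in\omega,\ X_t\notin\omega\}$. Let $\Sigma_\delta$ be the closed $\delta$-neighborhood of $\partial\omega$. Then
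\[
\mathbb P(\mathcal O_t)\le\mu_t(\Sigma_\delta)+\delta^{-2}\|H_t\|_2^2 .
\]
The upper semicontinuous functions $t\mapsto\mu_t(\Sigma_\delta)$ decrease to $0$ as $\delta\to0$. By Dini's theorem they do so uniformly. Thus $\sup_t\mathbb P(\mathcal O_t)\to0$. The absolute value of the integral in~\eqref{eq:dual} is at most $C\sup_t\mathbb P(\mathcal O_t)^{1/2}J(u)=o(\varepsilon)$.

Given $\delta>0$, the definition of $\N$ provides $\psi\in C_c^\infty(\R^d)$ with $\|p_T-\nabla\psi(X_T)\|_2\le\delta$. Expand $\psi$ first along the coupling $(X_T,Z_T)$ and then along an optimal coupling:
\[
\langle\nabla\psi(X_T),H_T\rangle=\int\psi\,d(\mu^u_T-\mu_T)+O(\varepsilon^2)\le(1+\delta)W+O(\varepsilon^2).
\]
Hence $\langle p_0,\xi\rangle\le W+C\delta\varepsilon+o(\varepsilon)$, with $C$ independent of $\delta$. As $\delta$ is arbitrary, $\langle p_0,\xi\rangle\le W+o(\varepsilon)$. The functionals $p_T\mapsto\langle p_0,\xi\rangle/\varepsilon$ have norm at most $C_1$, and the unit ball of $\N_T$ is compact. So the estimate is uniform in $p$, which proves the claim.
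\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (a)$\Rightarrow$(b) follows from Theorem~\ref{thm:formula}(1).

For (b)$\Rightarrow$(c), recall that a geodesic in $\Pi$ has the form $\varrho_s=(\id+sv)_\sharp\varrho_0$, where $\id+v$ is the optimal map from $\varrho_0$ to $\varrho_1$. The measures $\varrho_s$ are absolutely continuous~\cite[Prop.~5.9]{Villani}. The plan $\gamma_s:=(\id,\id+sv)_\sharp\varrho_0$ satisfies
\[
|\gamma_s|_2=\W_2(\varrho_0,\varrho_s),\qquad|\gamma_s|_\infty\le s\diam\Omega .
\]
So (c) holds with $r=\min\{1,r_0/\diam\Omega\}$. The implication (c)$\Rightarrow$(d) is immediate.

Now assume (d), and let $\partial\omega$ be Lebesgue null. Then $\mu_t(\partial\omega)=0$ for all $t$. Along a geodesic in $\Pi$, statement (d) gives controls with effort $O(s)$ and final error $o(s)$. By Theorem~\ref{thm:formula}(2), $s\Delta(\gamma_1)=\Delta(\gamma_s)=o(s)$. Thus $\langle p_0,v\rangle=0$ for every $p\in\N$.

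The convex set $\Omega$ has positive volume, so it has an interior point $x_0$. Let $\psi\in C_c^\infty(\R^d)$ be small in $C^2$. Then $x\mapsto\frac12(x+x_0+\nabla\psi(x))$ maps $\Omega$ into itself and is the gradient of a smooth strongly convex function. It defines a geodesic in $\Pi$ with $v=\frac12(x_0-\id+\nabla\psi)$. Subtracting the case $\psi=0$ gives $\langle p_0,\nabla\psi\rangle=0$. By scaling, $p_0\perp\Tan_{\varrho_0}$.

It remains to show that $p_0\in\Tan_{\varrho_0}$, since then $p_0=0$ and $p=0$. By density and the continuity of $U^*$, it is enough to prove this for solutions of~\eqref{eq:adj} with $p_T=\nabla\psi\circ X_T$, $\psi\in C_c^\infty(\R^d)$. The integral term in~\eqref{eq:adj} equals $q_t(X_t(a))$, where
\begin{equation}\label{eq:q}
q_t(y):=\int D_\mu V_t(X_t(b),\mu_t,y)^\top p_t(b)\,d\varrho_0(b).
\end{equation}
By $(A_3)$, $q_t$ is bounded and continuous, and $q_t=\nabla\phi_t$ for a function $\phi_t$ with $\phi_t(0)=0$. The flow $X_t$ is $C^1$, with $DX_t(a)=R(t,0;a)$. Variation of constants gives
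\[
p_0=DX_T^\top\,\nabla\psi(X_T)+\int_0^TDX_t^\top\,q_t(X_t)\,dt=\nabla\Big(\psi\circ X_T+\int_0^T\phi_t\circ X_t\,dt\Big).
\]
Since $K$ is compact, the gradient of a $C^1$ function belongs to $\Tan_{\varrho_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criteria}]
We show in each case that even $\M$ is trivial. Let $p\in\M$. For a nondegenerate closed interval $I\subset(0,T)$ with rational endpoints, put
\[
E_I:=\{a\in K:\ X_t(a)\in\omega\text{ for all }t\in I\}.
\]
These countably many sets cover $K$ by $(A_2)$, and $\one_{E_I}p_t=0$ for $t\in I$.

(i) The functions $F$ and $k$ extend holomorphically to complex neighborhoods of compact sets. So $t\mapsto X_t|_K$ solves an ordinary differential equation in $C(K;\R^d)$ with an analytic right-hand side, and is analytic. Then $A_t$ and $G_t$ are analytic in $t$ in the uniform norm, and $p_t$ is analytic in $t$ in $L^2(\varrho_0)$. Since $\one_{E_I}p_t$ vanishes on $I$, it vanishes for all $t$. Hence $p=0$.

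(ii) Equation~\eqref{eq:adj} gives $\one_{E_I}\,q_t\circ X_t=0$ for a.e.\ $t\in I$, with $q_t$ as in~\eqref{eq:q}. The sets $E_I$ with $I\ni t$ cover $K\cap X_t^{-1}(\omega)$. So, for a.e.\ $t$, the function $q_t$ vanishes $\mu_t$-a.e.\ in $\omega$, and hence on a set of positive Lebesgue measure. On the other hand,
\[
q_t(y)=\int D_yk_t(X_t(b),y)^\top z_t(b)\,d\varrho_0(b)
\]
for some $z_t\in L^2(\varrho_0)$. This function is real analytic in $y$, because $X_t(K)$ is compact. Thus $q_t\equiv0$ for a.e.\ $t$. Equation~\eqref{eq:adj} reduces to $-\dot p_t(a)=A_t(a)^\top p_t(a)$, so $p$ vanishes at all times on each $E_I$.

(iii) Passing from $V$ to $V^c$ leaves $X_t$ and $A_t$ unchanged and multiplies $G_t$ by $c$. Fix windows whose sets $E_j$ cover $K$. In~\eqref{eq:gram}, the multiplier $D$ does not depend on $c$. By the Picard series, $\mathcal C=\mathcal C_c$ extends to an entire function of $c$ with values in the compact operators, and $\mathcal C_0=0$.

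The analytic Fredholm theorem~\cite[Thm.~VI.14]{RS} states that the identity plus such a function is either nowhere invertible or invertible outside a set with no limit point in $\mathbb C$. Apply it to $I+D^{-1}\mathcal C_c$, which is invertible at $c=0$. For every real $c$ at which it is invertible, $\M_T\subset\ker\mathcal B^*=\{0\}$.
\end{proof}

We end with an example in which $(A_{1,2,3})$ hold and no admissible control, whatever its effort, reduces the order of the error.

\begin{example}[crossing $\omega$ is not enough]\label{ex:counter}
Let $d=2$, $T=40$ and $\omega=(-2,2)^2$. Let $\varrho_0$ be uniform on the union of the \emph{front} square $[-1,1]^2$ and the \emph{rear} square $[-41,-39]\times[-1,1]$. Choose $\beta,\chi,h\in C_c^\infty(\R)$ such that:
\begin{itemize}
\item $\beta\ge0$, $\spt(\beta)\subset(-1,1)$ and $\int\beta=1$;
\item $0\le\chi\le1$, $\spt(\chi)\subset(-5,5)$ and $\chi=1$ on $[-4,4]$;
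\item $h(z)=z$ on $[-6,6]$.
\end{itemize}
Define
\begin{gather*}
I_c(\mu):=2\int\chi(y_1-c)h(y_2)\,d\mu(y),\\
V(x,\mu):=\big(1,\ \beta(x_1+30)I_{10}(\mu)-\beta(x_1-20)I_{-20}(\mu)\big).
\end{gather*}
This is a smooth autonomous kernel model. All the $I_c$ vanish on horizontal translates of $\varrho_0$. So the reference motion is the horizontal translation at unit speed, and $(A_2)$ holds.

Let $\varrho_s$ be the translate of $\varrho_0$ by $(0,s)$. This is a geodesic in $\Pi$ for $\Omega=[-41,1]\times[-1,2]$, and $\W_2(\varrho_s,\varrho_0)=s$. Start from $\varrho_s$ with $0<s\le\frac12$, apply any admissible $u$, and put $W:=\W_2(\mu^u_T,\mu_T)$. We claim that
\begin{equation}\label{eq:claim}
s\le C(W+W^2),
\end{equation}
with $C$ independent of $s$ and $u$.

Outside $\omega$ the horizontal speed is $1$. A rear particle is therefore not controlled before time $37$, and it has $x_1\le5$ up to time $T$. A front particle always has $x_1\ge-2$. While $x_1\le19$ it also has $|x_2|\le2$, since its vertical speed there vanishes outside $\omega$. Only front particles contribute to $I_{10}$, so $|I_{10}(\mu^u_t)|\le2$. Before time $37$, rear particles move vertically only for $t\in(8,12)$, and they satisfy $|x_2|\le4$.

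Call a particle \emph{punctual} if $x_1(T)\in[38,42]$. Punctual particles belong to the front square, and they satisfy $|x_1(t)-t|\le2$ for $t\ge4$. Let $\frac12-m$ be their mass. Since $\mu_T$ gives mass $\frac12$ to the strip $\{39\le x_1\le41\}$, we have $m\le W^2$.

The height $x_2$ of a punctual particle is constant for $t\in[4,17]$. Let $y$ be twice the integral of this height over the punctual particles. Then $|I_{10}(\mu^u_t)-y|\le4m$ for $t\in(8,12)$. So every rear particle is raised by an amount within $4m$ of $y$. For $t\in[17,23]$, the quantity $I_{-20}(\mu^u_t)$ is constant and equals the mean height $z$ of the rear particles. It satisfies
\[
|z-s-y|\le4m,\qquad|z|\le4 .
\]
During this time interval every punctual particle is lowered by exactly $z$, so its final height lies in $[-6,6]$. It follows that
\[
I_{40}(\mu^u_T)=y-(1-2m)z+O(m)=-s+O(m).
\]
The term $y$, which the control can choose, has cancelled. Since $I_{40}(\mu_T)=0$ and $I_{40}$ is Lipschitz with respect to $\W_2$, we obtain~\eqref{eq:claim}.

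Thus $S^\Pi_r(\varrho_0)$ is not $\kappa$-stabilized for any $\kappa,r>0$. This contradicts~\cite[Thm.~1.2]{PRb}. Since $\varrho_s$ is generated by a constant vector field, it also contradicts~\cite[Thm.~1.3]{PRa}. In both cases we refer to the arXiv versions. By Theorem~\ref{thm:main}, $\N\ne\{0\}$ in this example. So analyticity in Proposition~\ref{prop:criteria}(i) cannot be replaced by smoothness, and the exceptional set in (iii) can be nonempty.
\end{example}

\end{document}
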